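# An Explicit Expression for the Finite State Complexity of a Sequence, Within Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**—The $K$-state complexity of a binary sequence of length $n$ is the logarithmic loss per symbol of the best $K$-state gambling machine for that sequence. Feder defined it by a minimization over all machines and asked for an explicit expression. Two approximate expressions are given, valid for every sequence and every $K$. The first is a closed form in the substring frequencies. It bounds the complexity from both sides within logarithmic factors, up to a constant factor in $K$ and an additive term $O(n^{-1}\log^2 n)$. The second is the value of a convex program. It yields, in polynomial time, a $4K$-state machine with total loss $O(\log n)(L+\log n)$, where $L$ is the least loss of any $K$-state machine or hidden Markov model. This factor is then shown to be nearly optimal, even if polynomially more states are allowed. A constant factor in polynomial time would imply $\mathrm{NP}\subseteq\mathrm{BPP}$, and a factor $o(\log n/\log\log n)$ would give randomized subexponential algorithms for NP.

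**Index Terms**—Gambling, finite state complexity, Ziv's inequality, hidden Markov models, suffix trees, hardness of approximation.

## I. INTRODUCTION

A gambler who divides his capital between two outcomes at even odds is, in effect, assigning probabilities to them [2], [3]. If he assigns probability $P(x)$ to $x=x_1\cdots x_n$, his capital is multiplied by $2^nP(x)$. We call $-\log P(x)$ his *loss*. Logarithms are to base 2, and $n\ge2$.

A $K$-state machine wagers on $x_i$ according to its state $s_i$ and then moves to $s_{i+1}=g(s_i,x_i)$. Feder [1] showed that the best wagers for a given $g$ are the empirical frequencies. The least loss is therefore

$$L_K(x)=nH^{\mathrm{FS},K}(x)=\min_{g,s_1}\sum_{s,a}n(s,a)\log\frac{n(s)}{n(s,a)},\tag{1}$$

where $n(s,a)$ counts the times that outcome $a$ occurs in state $s$, and $n(s)=n(s,0)+n(s,1)$. In [1] the wager may also depend on the last outcome. Each convention simulates the other with at most twice as many states, so only our constants are affected.

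The minimum in (1) ranges over $K^{2K}$ transition functions, and [1] closes by asking for an explicit expression for it.

The known estimates address a different question, namely how well a much larger machine imitates the best $K$-state one. Ziv's inequality [1], [4], [5] compares (1) with the Lempel–Ziv code, whose memory grows with $n$. A Markov machine with $2^k$ states comes within about $(\log K)/k$ bits per symbol of (1) [6], and the same approximation underlies the general polynomial-time predictors for hidden Markov sources [7], [8]. With polynomially many states this additive error is a constant. Variable-length trees [9], [10] adapt better, but a parsing tree spends a state on every node, so its size grows with the phrase length. None of these estimates locates $H^{\mathrm{FS},K}$ when it is small, which is when gambling is most profitable.

Our first expression is the following. Give each nonempty word $w$, occurring $n(w)$ times in $x$, the weight

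$$\mu(w)=\frac{n(w)}{n\,|w|(|w|+1)}.\tag{2}$$

Choose words one at a time. At step $j$, take the word that maximizes the total weight of those of its suffixes that are not suffixes of earlier choices, and call this maximum $\lambda_j$. Put

$$\phi_K(x)=1-\lambda_1-\cdots-\lambda_K.\tag{3}$$

We show that, for every $x$ and $K$,

$$H^{\mathrm{FS},26K}\le30\,\phi_K\log\frac{74K}{\phi_K},\qquad \phi_{2K}\le\eta\big(H^{\mathrm{FS},K}+\delta_n\big).\tag{4}$$

Here $\delta_n=n^{-1}\log(2e(n+1))$, and $\eta(h)=h\ln(e/h)$ for $h\le1$, with $\eta(h)=1$ for $h>1$. Thus one list $\lambda_1\ge\lambda_2\ge\cdots$, read off the suffix tree, describes the complexity at all values of $K$ within logarithmic factors. In particular, it determines the exponent of any power-law decay exactly.

The second expression, $Z_K(x)$, optimizes the argument behind Ziv's inequality by a convex program. We prove a converse to that argument: any solution of the program can be turned into a machine. With $4K$ states the loss increases by a factor $O(\log n)$, apart from an additive $O(\log^2n)$. With more states the factor tends to one, so this expression is also informative when the complexity is large. The guarantee holds against hidden Markov models and other linear models as well.

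Finally, we show that no efficiently computable expression is much more accurate, under standard complexity assumptions. Hardness is known for the related problems of training probabilistic automata over large alphabets [11] and of finding small automata consistent with labeled examples [12], [13]. Our reduction concerns a single unlabeled binary sequence, and it matches the upper bound to within a factor $\log\log n$.

Section II constructs the machines used throughout. The convex expression is treated in Section III and the closed form in Section IV. Section V contains the hardness result, and Section VI concludes.

## II. GAMBLING USING A CLOSED FAMILY OF CONTEXTS

### A. Definitions

We write $\varepsilon$ for the empty word and $x(a,b]$ for $x_{a+1}\cdots x_b$. A *linear model of dimension $K$* is a nonnegative function $P$ on words, with $P(\varepsilon)=1$ and $P(w)=P(w0)+P(w1)$, of the form

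$$P(w)=\alpha^TA_w\,\omega,\qquad A_w=A_{w_1}\cdots A_{w_{|w|}},$$

where $A_0,A_1$ are real $K\times K$ matrices. Examples are $K$-state machines, $K$-state hidden Markov models (with symbols emitted on transitions), and machines with a quantum memory of dimension at most $\sqrt K$. Let $L_K^{\rm lin}(x)=nH^{{\rm lin},K}(x)$ be the infimum of the loss over these models. Then $L_K^{\rm lin}\le L_K$.

A *closed family* $\mathcal U$ is a finite nonempty set of left-infinite binary words that is closed under deletion of the last letter. Its *language* is the set of finite suffixes of its members. Every substring of a word in the language is again in the language.

An interval of $x$ whose word is not in the language is a *miss*. Let $m(\mathcal U)$ be the largest number of pairwise disjoint misses.

### B. The Machine

The next theorem shows that the number of states depends only on the number of contexts, and not on their lengths. The first construction is a form of the suffix automaton [14]. The second resembles the copying model of [15].

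**Theorem 1:** Let $\mathcal U$ be a closed family with at most $N$ members, and let $c\ge m(\mathcal U)+1$. There are a $2N$-state machine and an $N$-state hidden Markov model, each of whose loss on $x$ is at most

$$c\log\big(2eN(1+n/c)\big).\tag{5}$$

*Proof:* Put $\beta=n/(n+c)$. Parse $x$ from the left, ending each phrase as soon as it becomes a miss. Every phrase except possibly the last is a miss, so there are at most $c$ phrases. We call this the *greedy parsing*.

Let $S_w$ be the set of members of $\mathcal U$ that end in $w$. Any two such sets are nested or disjoint, so there are at most $2N-1$ distinct nonempty ones. These are the states.

For a letter $a$, put $S\cdot a=\{ua:u\in S\}\cap\mathcal U$. Closure gives $S_w\cdot a=S_{wa}$. The machine starts at $\mathcal U$ and moves from $S$ to $S\cdot a$, returning to $\mathcal U$ when that set is empty. It is thus in state $\mathcal U$ at the start of every phrase.

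Let $V(S)$ be the sum of $\beta^{|v|}$ over all words $v$ such that $S\cdot v'\ne\emptyset$ for every proper prefix $v'$ of $v$. Then $V(\emptyset)=1$, and for nonempty $S$,

$$V(S)=1+\beta V(S\cdot0)+\beta V(S\cdot1).$$

The language has at most $N$ words of each length, so $1\le V(S)\le2N/(1-\beta)$.

In state $S$, wager on $a$ the fraction

$$\frac{V(S\cdot a)}{V(S\cdot0)+V(S\cdot1)}\ge\frac{\beta V(S\cdot a)}{V(S)}.$$

Along a phrase $w$, these lower bounds telescope to at least $\beta^{|w|}(1-\beta)/(2N)$. The total loss is therefore at most

$$c\log\frac{2N}{1-\beta}+n\log\frac1\beta.\tag{6}$$

Since $1/(1-\beta)=1+n/c$ and $n\log(1/\beta)\le c\log e$, this gives (5).

The hidden Markov model has state set $\mathcal U$, and we describe it in reverse time. With probability $\beta$ it emits the last letter of its state and deletes that letter. Otherwise it emits a fair bit and jumps to a uniformly chosen member. Start it in its stationary distribution, which gives each state probability at least $(1-\beta)/N$. Its time reversal is then a hidden Markov model on the same states.

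Read from right to left, each complete phrase can be produced by one jump followed by deletions. An incomplete last phrase needs only a suitable initial state. Hence (6) holds again. $\square$

## III. A CONVEX EXPRESSION AND A CONVERSE TO ZIV'S INEQUALITY

Call a nonnegative function $q$ on words *$K$-admissible* if

$$q(\varepsilon)\le K,\qquad q(0w)+q(1w)\le q(w)\quad\text{for all }w.\tag{7}$$

Define

$$Z_K(x)=\min_q\ \max_{w_1,\dots,w_r}\ \sum_{j=1}^r\log\frac1{q(w_j)}.\tag{8}$$

The minimum is over $K$-admissible $q$. The maximum is over all $r\ge0$ and all nonempty words whose concatenation $w_1\cdots w_r$ is a prefix of $x$. Only the values of $q$ on substrings of $x$ matter, and the objective is convex in them.

One may view $q/K$ as a gambling scheme that reads from right to left. An adversary may erase its memory at any time, but must pay it $\log K$ bits for doing so. The next theorem says that such a scheme is nearly equivalent to a $K$-state machine.

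**Theorem 2:** For every $x$ and $K$,

$$Z_K(x)\le L_K^{\rm lin}(x)+\log(e(n+1)).\tag{9}$$

Conversely, let $M>1$ be rational, and put $N=\lfloor KM\rfloor$ and $c=1+(Z_K(x)+1)/\log M$. A $2N$-state machine and an $N$-state hidden Markov model, each with loss at most

$$c\log\big(2eN(1+n/c)\big),\tag{10}$$

exist, and their transition graphs can be found from $x$, $K$, $M$ in polynomial time.

*Proof:* *1) The lower bound.* Let $P$ be a linear model of dimension $K$ with $P(x)>0$. Put $\beta=n/(n+1)$ and

$$F(w)=\sum_u\beta^{|uw|}P(uw),$$

where $u$ ranges over all finite words. Then $F(\varepsilon)=n+1$, $F(x)\ge P(x)/e$, and

$$F(w)=\beta^{|w|}P(w)+F(0w)+F(1w).$$

So for each suffix $v$ of $x$, the function $F_v(w)=F(wv)/F(v)$ is well defined and $1$-admissible.

A linear relation among the vectors $\beta^{|v|}A_v\omega\in\mathbb R^K$ gives the same relation among the functions $w\mapsto F(wv)$. The functions $F_v$ therefore span a space of dimension at most $K$. Among them, choose a basis of largest determinant in absolute value (a barycentric spanner [16]). By Cramer's rule, every $F_v$ has coefficients of absolute value at most one in this basis.

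Let $q$ be the sum of the basis functions. It is $K$-admissible, and $F_v\le q$ for every suffix $v$ of $x$. If $x=w_1\cdots w_rv_r$, and $v_j$ is the part of $x$ after $w_j$, then

$$\prod_jq(w_j)\ge\prod_jF_{v_j}(w_j)=\frac{F(x)}{F(v_r)}\ge\frac{P(x)}{e(n+1)}.$$

This proves (9).

*2) From $q$ to a closed family.* Let $q$ be $K$-admissible, with objective value $Z$ in (8). We construct a closed family with

$$|\mathcal U|\le KM,\qquad m(\mathcal U)\le Z/\log M.\tag{11}$$

Let $\mathcal D$ be the set of substrings of $x$ all of whose nonempty substrings have $q\ge1/M$. If $\mathcal D=\{\varepsilon\}$, take $\mathcal U=\{\cdots000\}$.

Otherwise, call $z\in\mathcal D$ *maximal* if it is not a proper suffix of a word of $\mathcal D$. No maximal word is a suffix of another, so (7) gives $\sum_zq(z)\le K$. There are therefore at most $KM$ maximal words.

Deleting the last letter of a maximal word $z$ leaves a word of $\mathcal D$, which is a suffix of some maximal word $\sigma(z)$. Let $b(z)$ be the last letter of $z$, and put

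$$u_z=\cdots b(\sigma^2z)\,b(\sigma z)\,b(z).$$

These words form a closed family $\mathcal U$. By induction on $j$, the last $j$ letters of $u_z$ and $z$ agree for all $j\le|z|$. So the language of $\mathcal U$ contains $\mathcal D$.

In either case, every miss contains a nonempty substring with $q<1/M$. Take $m(\mathcal U)$ disjoint such substrings. Extend each to the left until it meets the previous one, or the beginning of $x$. By (7) this does not increase $q$. The result is a parsing of a prefix of $x$, so $m(\mathcal U)\log M\le Z$. This proves (11). If $Z\le Z_K+1$, Theorem 1 now gives (10).

*3) Computation.* The choice $q(w)=2^{-|w|}$ shows that $Z_K\le n$. Considering parsings with one or two phrases then shows that an optimal $q$ is at least $2^{-n}/K$ on every substring of $x$.

We may therefore restrict the $O(n^2)$ variables to the polytope given by (7) and $q\ge4^{-n-1}/K$, setting $q=0$ off the substrings of $x$. This polytope contains a ball of radius $2^{-O(n)}$ about $q(w)=3^{-|w|-1}$. On it, the objective has Lipschitz constant $2^{O(n)}K$, and it is evaluated by a longest-path computation on the positions $0,\dots,n$. The ellipsoid method [17] thus finds a feasible $q$ with $Z\le Z_K+1$ in polynomial time.

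The maximal words, the map $\sigma$, and the sets $S_w$ are then computed directly. $\square$

Once the transition function is known, the empirical wagers of (1) do at least as well as those of Theorem 1. Taking $M=2$ and $K\le n$, we obtain in polynomial time a $4K$-state machine with loss

$$O(\log n)\,\big(L_K^{\rm lin}(x)+\log n\big).\tag{12}$$

For $K>n$ there is nothing to do, since $L_K(x)=0$. For hidden Markov models, $(1+\epsilon)K$ states suffice when $0<\epsilon\le1$, with the factor $O(\epsilon^{-1}\log n)$.

For an infinite sequence $\mathbf x$, normalized quantities are defined as upper limits over its prefixes, and $H^{\rm FS}(\mathbf x)=\lim_KH^{{\rm FS},K}(\mathbf x)$, as in [1]. Divide (9) and (10) by $n$, and let first $n$ and then $M$ tend to infinity. This gives

$$H^{\rm FS}(\mathbf x)\le\limsup_{n\to\infty}\frac{Z_K(x_1^n)}n\le H^{{\rm FS},K}(\mathbf x).\tag{13}$$

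The convex expression is thus exact in the limit of large $K$, for every sequence.

## IV. A CLOSED FORM

### A. Quantization of the Past

Given $K$ words, called *centers*, let $\ell_t$ be the length of the longest suffix of $x_1\cdots x_t$ that is also a suffix of a center. Fix one center attaining this length, and call it the center of $t$.

Match lengths are a classical tool for estimating entropy [18]. Here the words to be matched are chosen optimally, and (3) is the value of that choice. The exchange argument below is the familiar one for selecting paths in a weighted tree [19].

**Theorem 3:** For every $x$ and $K$,

$$\phi_K(x)=\min_{K\text{ centers}}\ \frac1n\sum_{t=1}^n\frac1{1+\ell_t}.\tag{14}$$

*Proof:* We have $1-1/(1+\ell)=\sum_{j=1}^{\ell}1/(j(j+1))$. Hence the average in (14) equals one minus the total $\mu$-weight of the nonempty words that are suffixes of centers.

Arrange the substrings of $x$ in a tree, with $w$ the parent of $aw$. We must choose $K$ paths from the root whose union has the greatest weight.

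Suppose an optimal choice contains the first $j-1$ greedy paths, where $j\le K$. Let $\Gamma$ be the part of the $j$th greedy path that they do not cover.

If no chosen path meets $\Gamma$, replace any chosen path other than the first $j-1$ by the greedy one. This loses at most $\lambda_j$ and gains $\lambda_j$.

Otherwise, replace the chosen path that follows $\Gamma$ furthest. Below the point where the two paths separate, the greedy path is uncovered, and it is at least as heavy by its definition.

In both cases the choice remains optimal. Induction on $j$ completes the proof. $\square$

The weights (2) telescope along each edge of the suffix tree of the reversed sequence. Continuing every node into its heaviest downward path splits that tree into paths, whose weights in decreasing order are the $\lambda_j$. All of them are thus found with $O(n\log n)$ arithmetic operations.

### B. Finite State Complexity

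A quantizer sees the entire past at each step, whereas a machine must update its state from one symbol. Optimal centers need not form a closed family, and adding all their prefixes could multiply their number by their length. The main part of the next proof shows that a constant factor suffices.

**Theorem 4:** For every $x$ and $K$,

$$\phi_{2K}(x)\le\eta\big(H^{{\rm lin},K}(x)+\delta_n\big),\tag{15}$$

$$H^{{\rm FS},26K}(x)\le30\,\phi_K(x)\log\frac{74K}{\phi_K(x)}.\tag{16}$$

In particular, (4) holds.

*Proof:* For (15), apply (11) with an optimal $q$ and $M=2$. Use the last $n$ letters of the members of $\mathcal U$ as centers. By (9), the greedy parsing has $c\le Z_K+1\le n(H^{{\rm lin},K}+\delta_n)$ phrases.

In a phrase of length $k$, the $j$th position has $\ell_t\ge j$ for each $j<k$. The phrase therefore contributes at most $1+\ln k$ to the sum in (14). Concavity gives $\phi_{2K}\le\eta(c/n)$, and $\eta$ is nondecreasing.

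For (16), fix $K$ optimal centers and put $\Phi=n\phi_K$. We construct a closed family with

$$|\mathcal U|\le13K,\qquad m(\mathcal U)+1\le30\Phi.\tag{17}$$

Theorem 1 then gives (16), since $26e\,(1+1/(30\phi_K))\le74/\phi_K$.

*1) Good intervals.* Consider the dyadic intervals $I=(a,a+r]$ that meet $[1,n]$. Here $r\le2^{\lceil\log n\rceil}$ is a power of two and $r$ divides $a$. A *witness* for $I$ is a position $t\le n$ with

$$a+r<t\le a+2r,\qquad\ell_t\ge3r.$$

Call $I$ *good* if it has at least $r/2$ witnesses. This forces $a\ge r$.

If two witnesses $t<t'$ have the same center, then $x(t-3r,t]=x(t'-3r,t']$. Consequently

$$x(a-r,t']\ \text{ has period }\ t'-t<r.\tag{18}$$

*2) Construction.* Start with $\mathcal U=\{\cdots000\}$ and all centers unmarked. Process the good intervals in order of nonincreasing length. We maintain two properties:

- The word of each processed interval is in the language.
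- If a center was marked while an interval of length $r$ was processed, its last $2r$ letters form a word of the language.

Suppose some witness $t$ of the current interval $I$ has a marked center. That center was marked at a length at least $r$, so $x(t-2r,t]$ is in the language. This interval contains $I$, and nothing needs to be added.

Otherwise, choose a median witness $t^*$, so that at least $r/4$ witnesses are $\le t^*$ and at least $r/4$ are $\ge t^*$. Let $p$ be the least period of $y=x(a-r,t^*]$.

*Case $p\ge r$.* By (18), the witnesses $t\ge t^*$ have distinct centers. Mark these centers, and add the $3r$ words

$$\cdots000\,x(a-r,b],\qquad a-r<b\le a+2r.$$

The family remains closed and both properties hold. At most 12 words are added per newly marked center.

*Case $p<r$.* Suppose witnesses $t<t'\le t^*$ share a center. The prefix $x(a-r,t']$ of $y$ has periods $p$ and $t'-t$, and its length exceeds their sum. By the Fine–Wilf theorem [20], it has period $\gcd(p,t'-t)$. This prefix contains a full period of $y$, so $y$ has that period too. Hence $p$ divides $t'-t$.

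Each residue class modulo $p$ contains at most $2r/p$ witnesses. The witnesses $t\le t^*$ therefore have at least $p/8$ distinct centers. Mark these centers. Extend $y$ periodically to the left, and add the $p$ words obtained by deleting $0,\dots,p-1$ final letters. The family remains closed. Its language now contains $y$, so both properties hold. At most 8 words are added per newly marked center.

Each center is marked at most once, so at the end $|\mathcal U|\le1+12K$.

*3) Counting misses.* The smallest dyadic interval containing a miss cannot be good. Disjoint misses give different such intervals, because a miss either equals its interval (of length one) or contains both of its middle positions. Thus $m(\mathcal U)$ is at most the number of intervals that are not good.

For each $r$, at most two intervals have $a+2r>n$. Any other interval that is not good has more than $r/2$ positions $t\in(a+r,a+2r]$ with $1+\ell_t\le3r$. Charge $2/r$ to each of these positions. Summing over powers of two, position $t$ receives at most $12/(1+\ell_t)$. Hence

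$$m(\mathcal U)+1\le12\Phi+2\log n+5.$$

Since $\ell_t\le t$, we have $\Phi\ge\max\{1/2,\ln(n/2)\}$. So $2\log n+5\le17\Phi$, and (17) follows. $\square$

### C. Decay Exponents and Prediction

Let $\pi_K$ be the least fraction of errors made by a $K$-state predictor, and let $h$ be the binary entropy function. Then $2\pi_K\le H^{{\rm FS},K}\le h(\pi_K)$. The first inequality follows from $h(p)\ge2\min(p,1-p)$ and the second from concavity, as in [1], [6].

**Corollary:** Let $\mathbf x$ be any infinite sequence and let $0\le\gamma<\infty$. If one of

$$\phi_K(\mathbf x),\qquad H^{{\rm FS},K}(\mathbf x),\qquad H^{{\rm lin},K}(\mathbf x),\qquad\pi_K(\mathbf x)$$

equals $K^{-\gamma+o(1)}$ as $K\to\infty$, then all four do.

*Proof:* Take upper limits in (15) and (16), which removes $\delta_n$. All four quantities are nonincreasing in $K$, and $H^{{\rm lin},K}\le H^{{\rm FS},K}$. Constant factors in $K$ and logarithmic factors in the bounds do not change the exponent. $\square$

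In particular, neither hidden states nor a quantum memory can improve this exponent on any individual sequence.

## V. LIMITS ON ANY EFFICIENTLY COMPUTABLE EXPRESSION

Fix an integer $d\ge1$. Say that an algorithm has *accuracy* $R(n)$ if, given $x$ and $K$, it outputs with probability at least $2/3$ a number $E$ such that

$$L_{(4K)^d}(x)\le E\le R(n)\big(L_K(x)+\log n\big).\tag{19}$$

Exact evaluation of (1) has accuracy 1. By (12), accuracy $O(\log n)$ is attainable in polynomial time, already for $d=1$.

**Theorem 5:** Fix any $d\ge1$.

a) If a polynomial-time algorithm has constant accuracy, then $\mathrm{NP}\subseteq\mathrm{BPP}$.

b) If a polynomial-time algorithm has accuracy $o(\log n/\log\log n)$, then for every $\gamma>0$, every problem in NP can be solved with bounded error in time $2^{O(s^\gamma)}$, where $s$ is the input length.

*Proof:* We use the following result [21], [22]. For every $\delta>0$, it is NP-hard to distinguish graphs on $\nu$ vertices with chromatic number at most $\nu^\delta$ from those with independence number at most $\nu^\delta$.

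Take $k=6d$ and $\delta=1/k$. Duplicating vertices, we may assume that $\nu$ is a large power of two. The two cases then imply, respectively, chromatic number at most $\nu^{1/k}$ and independence number at most $\nu^{1/4}$. We amplify this gap by a graph product, a device also used in [13].

*1) The sequence.* Put

$$B=\nu^k,\qquad K=\nu^3/4,\qquad W=(4K)^d=\sqrt B,\qquad T=B^6,$$

and let $J$ be an integer with $20\le J\le B$. Write $k$-tuples of vertices as words of length $\log B$. Write $u\sim v$ if, for some $i$, the $i$th vertices of $u$ and $v$ are adjacent.

The sequence $x$ consists of $T$ independent blocks. In each block $u$ is a uniform tuple. With probability $1-1/J$ we put $v=u$, and otherwise $v$ is an independent uniform tuple. The block is

$$u\,v\,0^{B^J}1\quad\text{if }u\sim v,\qquad\qquad u\,v\,0^{B}1\quad\text{otherwise}.$$

Thus $T\le n\le B^{2J}$. By the Chernoff bound, with probability $1-o(1)$, at most $2T/J$ blocks have $v\ne u$, and each tuple begins at most $2T/B$ blocks. Assume both events occur.

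*2) Small chromatic number.* Fix a coloring with at most $\nu^{1/k}$ colors. The machine stores the colors of $u$ and compares them with those of $v$, wagering $1/2$ throughout. It then enters one of two states, where it stays until the next 1.

If all the colors agreed, the run has length $B$, and the machine wagers $1/(B+1)$ on 1. Otherwise it wagers $1/(B^J+1)$ on 1. The run and its final 1 cost at most $\log B+3$ in the first case and $J\log B+3$ in the second. The second case requires $v\ne u$.

The machine stores a position, part of one vertex, a vector of colors, and a flag. It has at most $4\nu^2\log B+2\le K$ states. Hence

$$L_K(x)\le T(3\log B+3)+\frac{2T}J(J\log B+3)\le6T\log B.\tag{20}$$

*3) Small independence number.* For a $W$-state machine, say that a block has *type* $(s,u)$ if it begins with $u$ and the machine is in state $s$ after reading that $u$. Call a type *common* if at least $B^3$ blocks have it.

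Fix a transition function, an initial state, a type, and a tuple $v$. Whenever the type occurs, the next tuple is $v$ with conditional probability at least $1/(JB)\ge B^{-2}$. The probability that the type is common but is never followed by $v$ is thus at most $e^{-B}$. There are only $\exp(O(\sqrt B\log B))$ such choices. So with probability $1-o(1)$, for every $W$-state machine, every common type is followed somewhere by every tuple. Assume this, and fix a machine.

For each state $s$, consider the tuples $u$ for which $(s,u)$ is common. Let $I_s$ consist of those that have no $\sim$-neighbor among them. Each coordinate projection of $I_s$ is an independent set, so $|I_s|\le B^{1/4}$. The union of the sets $I_s$ has at most $B^{3/4}$ elements.

Discard the following blocks:

- those with $v\ne u$, at most $T/10$;
- those whose type is not common, at most $WB^4=o(T)$;
- those with $u\in\bigcup_sI_s$, at most $2TB^{-1/4}$.

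At least $T/2$ blocks remain. Take one, of type $(s,u)$. There is a common type $(s,u')$ with $u'\sim u$, and somewhere it is followed by $u$. The short run in the first block and the long run in the second therefore begin in the same state.

On a run of zeros the machine enters, within $W$ steps, a cycle of length at most $W$. The state $\tau$ in which it wagers on the 1 ending the short run lies on that cycle. In the long run, $\tau$ is followed by 0 at least $B^J/(2W)$ times. The whole sequence has at most $T(2\log B+1)\le B^7$ ones. Hence

$$\frac{n(\tau)}{n(\tau,1)}\ge B^{J-8}\ge B^{J/2}.$$

Each remaining block thus contributes at least $(J/2)\log B$ to the sum in (1), and

$$L_W(x)\ge\tfrac14JT\log B.\tag{21}$$

*4) Conclusion.* We have $\log n\le2J\log B\le T\log B$. By (19)–(21), the estimate is at most $7R(n)T\log B$ in the first case and at least $\frac14JT\log B$ in the second. It separates the two cases whenever $J>28R(n)$.

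For a), take $J$ to be a large constant. Then $n$ is polynomial in $\nu$.

For b), take $J=\lceil\nu^\theta\rceil$, with $\theta>0$ an arbitrarily small constant. Then $\log n\le2Jk\log\nu$, so $R(n)=o(J)$. The running time is $2^{O(\nu^\theta\log\nu)}$, and $\nu$ is polynomial in the length of the original instance. $\square$

The same sequences show, with no complexity assumption, that the comparison with hidden Markov models in Theorem 2 has the right order. Take the graph to be complete, so that (21) holds with high probability. A hidden Markov model with $2\log B+2$ states can count through $uv$ and then guess the kind of run with a fair coin. Its loss is at most $7T\log B$. Every $W$-state machine therefore loses more, by a factor of at least

$$\frac J{28}\ge\frac{\log n}{112\log W}.$$

Theorem 2, applied with $W$ states, gives a factor $O(\log n/\log W)$ here.

## VI. SUMMARY AND CONCLUSION

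The minimization that defines the $K$-state complexity has been reduced, within logarithmic factors in the loss and constant factors in $K$, to the choice of $K$ contexts. That choice has the closed form (3). A convex program gives a sharper estimate, and produces in polynomial time a $4K$-state machine satisfying (12). Unless NP has randomized subexponential algorithms, no polynomial-time expression improves the factor in (12) by more than $O(\log\log n)$. In this sense the question raised in [1] has an approximate answer of nearly optimal accuracy. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it has no efficiently computable exact answer.

As in (1), the machines are chosen with knowledge of the whole sequence. Two questions remain open. We do not know whether a polylogarithmic factor can be attained in polynomial time with exactly $K$ states. Also, Theorem 5 concerns deterministic machines, and we do not know whether the best hidden Markov model is equally hard to approximate.
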